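# Limits on the Average Efficiency of Greedy Double Auctions with I.I.D. Traders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The device-to-device (D2D) double auction of Gao, Courcoubetis and Duan matches multi-unit buyers and sellers greedily. It is guaranteed half of the optimal welfare, yet it averages over 94% in their simulations. We ask how far the guarantee can be raised on an arbitrary network when each side's types are i.i.d. and independent of the network, reports are truthful, and ties are broken at random. The answer depends on whether a user's quantity is correlated with her price. If correlation is allowed on both sides, the guarantee cannot be raised: we construct D2D markets in the plane, with two types per side, whose average efficiency tends to 1/2. If quantities have peak-to-mean ratio at most $\kappa$ at every price threshold, the best guarantee is $1/2+\Theta(1/\kappa)$. If quantity and price are independent on one side, it is exactly $1-1/e$. If they are independent on both sides, it lies between 0.696 and the competitive ratio of RANKING under random arrivals, and it equals that ratio for unit quantities. The bound 0.696 comes from extending the computer-assisted result of Mahdian and Yan to arbitrary quantities on both sides, with a single rank per user.

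## 1 INTRODUCTION

### 1.1 Background and Motivation

In a D2D market, a mobile user with spare data, energy or computing capacity sells it to users within radio range. Gao, Courcoubetis and Duan [4] designed a double auction for such markets that needs no central controller. Its allocation algorithm extends greedy weighted matching [6, 12] to multiple units, giving priority to the pairs with the largest difference between value and cost. They prove an approximation ratio of 1/2 and observe an average efficiency above 94% for uniformly placed users.

The ratio 1/2 is easily seen to be tight if an adversary chooses each user's value or cost. The auction of [4], however, is designed for a Bayesian market in which all users on a side draw their private information from the same distribution. An adversary who chooses the network then has no say in where the high values fall. One may therefore hope for a better guarantee on every network.

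Earlier average-case work does not settle this. The same authors [5] analyze greedy matching with i.i.d. *edge* weights on lines, grids and Erdős–Rényi graphs. In the auction, the randomness belongs to the users and adjacent edge weights are dependent. Work on gains from trade in matching markets [2, 3] allows arbitrary graphs, but measures the loss caused by incentive and budget constraints.

The tools we need come from online matching. The RANKING algorithm of Karp, Vazirani and Vazirani [8] has competitive ratio $1-1/e$. This remains true when offline vertices have capacities and receive one rank each [1, 13]. For unit capacities and uniformly random arrivals, let $\rho$ denote its ratio. Mahdian and Yan [9] proved $\rho\ge0.696$, and Karande, Mehta and Tripathi [7] report $\rho\le0.727$. Peng and Tang [10, 11] study weighted variants, in which random ranks modify the weights. The random-arrival bounds do not apply directly to multi-unit traders, because splitting a trader into units gives copies that all share one rank.

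### 1.2 Our Results and Contributions

We study the infimum of the algorithm's average efficiency over all networks and all i.i.d. type distributions of a given kind. A user's *price* means her value or her cost.

| Assumption on quantities | Best possible guarantee |
|---|---|
| None | exactly $1/2$ |
| Peak-to-mean ratio at most $\kappa$ (on one side or both) | $1/2+\Theta(1/\kappa)$ |
| Independent of price on one side | exactly $1-1/e$ |
| Independent of price on both sides | between $0.696$ and $\rho$ |
| All equal to one | exactly $\rho$ |

There are three main contributions.

- **Tight examples.** Correlation between quantity and price lets i.i.d. users imitate an adversarial order. As a result, the ratio 1/2 of [4] cannot be improved even on average. The ratio $1-1/e$ cannot be improved even when all sellers are identical. Both examples can be realized by users in the plane with a common communication range.
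- **The rate of approach to 1/2.** We prove a guarantee that matches our first example up to a constant factor in the distance from 1/2.
- **A guarantee of 0.696 for multi-unit trading.** It holds on every network when quantities are independent of prices, which includes the simulation model of [4]. It also shows that RANKING with one rank per server is 0.696-competitive for arbitrary capacities and splittable multi-unit requests in random order. To our knowledge, the best earlier bound for this algorithm was $1-1/e$.

Section 2 gives the model and Section 3 reduces welfare to traded volume. Sections 4–6 treat the three correlation structures, and Section 7 concludes. Complete proofs are in the appendices.

## 2 SYSTEM MODEL

### 2.1 Problem Description

A market has a finite bipartite graph $G$ of buyers and sellers. Buyer $i$ has neighbor set $\mathcal S(i)$ and type $(\alpha_i,v_i)$, consisting of a positive integer demand and a value per unit. Seller $j$ has type $(\beta_j,c_j)$, consisting of a positive integer supply and a cost per unit.

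An allocation assigns nonnegative integers $f_{ij}$ to the edges, with $\sum_j f_{ij}\le\alpha_i$ and $\sum_i f_{ij}\le\beta_j$. Its *welfare* is $\sum (v_i-c_j)f_{ij}$ and its *volume* is $\sum f_{ij}$.

All types are independent. Buyers share one distribution and sellers share another. The graph may be random, but it is independent of the types. We call $G$ a *disk network* if the users can be placed in the plane so that a buyer and a seller are adjacent exactly when their distance is at most a common range $L$.

The sellers have *peak-to-mean ratio at most $\kappa$* if, for every $t$ with $\Pr(c<t)>0$,
$$\beta\le\kappa\,\mathbb E[\beta\mid c<t]<\infty\quad\text{almost surely on }\{c<t\}.$$
For buyers, the definition uses $\alpha$ and the events $\{v>t\}$. Quantities in $\{1,\dots,K\}$ always have ratio at most $K$.

### 2.2 Greedy Allocation Algorithm

Order the buyers by decreasing value and the sellers by increasing cost, and write $\prec$ for both orders. Tie-breaking is left unspecified in [4]. We let each user draw an independent uniform tag in $[0,1]$ and break ties by tags. The tags play no role when prices have no atoms.

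Algorithm 1 of [4] returns the same allocation as scanning the edges by decreasing $v_i-c_j$ and trading as much as possible on each [4, Appendix A.1]. Edges with $v_i\le c_j$ create no surplus and are discarded. On the remaining edges, this *greedy allocation* is the unique solution of
$$f_{ij}=\min\Big\{\alpha_i-\sum_{j'\prec j}f_{ij'},\ \ \beta_j-\sum_{i'\prec i}f_{i'j}\Big\}.\tag{1}$$
Thus we may let the buyers take turns in order, each buying from her neighbors in order. Equivalently, we may let the sellers take turns. We call a seller's unsold supply her *stock*.

Let $W$ and $V$ be the welfare and volume of the greedy allocation. Let $W^*$ and $V^*$ be the maximum welfare and maximum volume. As in [5], the *average efficiency* is $\mathbb EW/\mathbb EW^*$, where we assume $0<\mathbb EW^*<\infty$. We evaluate the allocation on the true types, so payments do not enter.

## 3 FROM WELFARE TO TRADED VOLUME

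Recursion (1) makes sense for any graph, orders and nonnegative quantities. It has the following properties, whose unit versions are familiar from [8].

**Lemma 1.** *(a) Keeping only a prefix of the buyers and a prefix of the sellers does not change the greedy trades among them.*

*(b) Suppose that supplies are increased or sellers are inserted into the order. Then no seller's stock at any buyer's turn decreases, and no buyer's total purchase decreases. The volume grows by at most the added supply. The same holds with the two sides exchanged.*

For each $t$, the buyers with $v_i>t$ and the sellers with $c_j<t$ form prefixes. The algorithm therefore runs greedily in all of these submarkets at once. Its welfare is the integral of their volumes, which gives the next lemma. A related layering of edge weights is used in [5] to bound the optimum.

**Lemma 2.** *(a) Suppose that, for every $t$ with $\Pr(v>t)\Pr(c<t)>0$, we have $\mathbb EV\ge\gamma\,\mathbb EV^*$ on every fixed graph whose users draw their types conditioned on $v>t$ and $c<t$. Then the average efficiency is at least $\gamma$.*

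*(b) If all differences $v_i-c_j$ lie in $[w,w']$ with $w>0$, the average efficiency is at most $(w'/w)\,\mathbb EV/\mathbb EV^*$.*

Our first two examples are disk networks by the following observation.

**Lemma 3.** *If the sellers can be listed so that each buyer's neighbors are consecutive, then $G$ is a disk network.*

The three lemmas are proved in Appendix A.

## 4 CORRELATED QUANTITIES AND PRICES

We first show that the i.i.d. assumption alone gives no improvement.

**Proposition 1.** *For every integer $\kappa\ge2$ and every $\varepsilon>0$, there is a market on a disk network with average efficiency at most $\frac12+\frac3\kappa+\varepsilon$. Each side has two types and peak-to-mean ratio at most $\kappa$.*

In the example, most sellers are small and cheap, and a few are large and slightly more expensive. Most buyers are small, and a few are large with a slightly higher value. Each seller has one private buyer, who is usually small. A group of hub buyers can reach every seller, and its demand comes mostly from its large members. These members go first and exhaust the small sellers. The private buyers are then left with almost nothing, although the large sellers could have served the hub. The details are in Appendix B.

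Since (1) depends only on the two orders, the example also applies to any other priority rule that is strictly increasing in value and strictly decreasing in cost.

The dependence on $\kappa$ is optimal up to a constant.

**Proposition 2.** *If at least one side has peak-to-mean ratio at most $\kappa$, the average efficiency is at least $\frac12+\frac1{144\kappa}$.*

The proof, in Appendix C, bounds $V^*$ at two moments: after all sellers have traded, and at an intermediate moment. If a seller would find substantial demand even when she comes last, her late sales create slack in the intermediate bound. Otherwise, her large types create slack in the final bound. One weighted sum of the two bounds covers both cases.

## 5 INDEPENDENCE ON ONE SIDE

**Proposition 3.** *If quantity and price are independent on at least one side, the average efficiency is at least $1-1/e$. This constant is best possible, even on disk networks in which every seller has one unit at cost zero.*

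Given Lemma 2, the guarantee is the known bound for capacitated RANKING [1, 13], and we include a short proof. The new part is tightness. The triangular instance of [8] needs buyers with larger neighborhoods to come first, whereas our buyers come in uniformly random order.

We recover the adversarial order with nested blocks of sellers. Larger blocks have larger groups of buyers. Each group's demand is dominated by the rarest type it is likely to contain, and rarer types have higher values. Almost all of the *demand* therefore arrives in the adversarial order. The proof is in Appendix D.

## 6 INDEPENDENCE ON BOTH SIDES

When quantities are independent of prices on both sides, the orders remain uniformly random after conditioning on all quantities.

**Proposition 4.** *For any graph and any fixed quantities, independent uniformly random orders give $\mathbb EV\ge0.696\,V^*$. Consequently, if quantity and price are independent on both sides, the average efficiency is at least $0.696$.*

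We use the linear program polyLP$'(n)$ of Mahdian and Yan [9]. Its variables are $X(l,r,p)\ge0$ for $l,r,p\in\{1,\dots,n\}$, and $Y(l,r,p)=\sum_{l'\le l}X(l',r,p)$. It minimizes $\frac1n\sum_{l,r,p}X(l,r,p)$ subject to the following constraints, for all indices in the stated ranges:
$$Y(l,r,l)+Y(r,l,p)\ge 1/n,\tag{2a}$$
$$Y(l+1,r,p+1)\ge Y(l,r,p)\qquad(p\le l<n),\tag{2b}$$
$$Y(l,r,p)=Y(l,r,l+1)\qquad(l<p),\tag{2c}$$
$$Y(l+1,r,p)\ge Y(l,r,l+1)\qquad(p\le l<n),\tag{2d}$$
$$\sum_pX(l,r,p)=\sum_pX(r,l,p).\tag{2e}$$
By solving it numerically, they showed that *its optimal value exceeds 0.696 for some $n$*. This is the only computational fact we use. Values for small $n$ are reproduced in [10, Table 1], and $n=3$ already gives $0.6417>1-1/e$.

In the unit case, the variables track a user together with her one optimal partner. A multi-unit user has several optimal partners, so we must decide which of her optimal trades each greedy trade replaces. We give a rule for doing so that is monotone under the insertion of users. This yields a feasible solution of (2) with objective value $\mathbb EV/V^*$ for every $n$. The proof is in Appendix E.

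The last proposition shows that little further improvement is possible.

**Proposition 5.** *Over markets with unit quantities, the infimum of the average efficiency equals $\rho$. Restricted to disk networks, it is at most $3/4$.*

The proof is in Appendix F.

## 7 CONCLUSIONS

For i.i.d. traders on arbitrary networks, the best average guarantee for the greedy double auction is exactly 1/2. It becomes exactly $1-1/e$ when quantities are independent of prices on one side, and at least 0.696 when they are independent on both. Our examples use specially placed users, so they are consistent with the simulations in [4].

Two gaps remain. We do not know whether the guarantee under two-sided independence equals $\rho$. Also, if correlated quantities are only assumed to be at most $K$, Propositions 1 and 2 place the advantage over 1/2 between $\Omega(1/K)$ and $O(1/\sqrt K)$.

## A PROOFS OF LEMMAS 1–3

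### A.1 Proof of Lemma 1

Part (a) follows by induction from (1), which refers only to earlier users.

For (b), inserting a seller is the same as raising her supply from zero. If buyer $i$ meets the stock vector $s$, she buys $\min\{\alpha_i,\sum_{j\in\mathcal S(i)}s_j\}$ units. She leaves each neighbor $j$ with stock
$$\min\Big\{s_j,\ \Big(\sum_{j'\in\mathcal S(i),\,j'\preceq j}s_{j'}-\alpha_i\Big)^+\Big\},$$
and leaves the other stocks unchanged. These expressions are nondecreasing in $s$, so induction over the buyers proves the claims about stocks and purchases. The volume is the total supply minus the final stock, so it grows by at most the added supply. The statement for demands follows from the symmetry of (1). ∎

### A.2 Proof of Lemma 2

Let $G_t$ be the subgraph induced by the buyers with $v_i>t$ and the sellers with $c_j<t$. None of its edges is discarded. Let $V_t$ and $V_t^*$ be its greedy and maximum volumes. We have
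$$(v_i-c_j)^+=\int\mathbf 1\{c_j<t<v_i\}\,dt.$$
Lemma 1(a) therefore gives $W=\int V_t\,dt$. The restriction of any allocation to $G_t$ is feasible there, so $W^*\le\int V_t^*\,dt$.

Condition on $G$ and on the set of users in $G_t$. Their types are independent with the stated conditional distributions, and their tags remain independent and uniform. Hence $\mathbb EV_t\ge\gamma\,\mathbb EV_t^*$, and integrating proves (a).

Part (b) follows from $W\le w'V$ and $W^*\ge wV^*$. ∎

### A.3 Proof of Lemma 3

Place the sellers in the given order on a circle of radius $L/2$. A buyer at distance $d$ from the center reaches an arc centered in her direction. Its half-angle $\theta$ satisfies
$$\cos\theta=\frac{d^2-3L^2/4}{dL}.$$
As $d$ goes from $L/2$ to $3L/2$, the right side goes continuously from $-1$ to $1$. Thus every arc can be obtained, and so can every nonempty consecutive set of sellers. Buyers without neighbors are placed far away. ∎

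## B PROOF OF PROPOSITION 1

Let $H\ge2$ be an integer. Each user is *large* with probability $1/\kappa$ and *small* otherwise, with the following types.

| | Small | Large |
|---|---|---|
| Buyer $(\alpha,v)$ | $(1,H)$ | $(\kappa^2,H+1)$ |
| Seller $(\beta,c)$ | $(1,0)$ | $(\kappa,1)$ |

Conditioning on a price threshold leaves either one type or the whole distribution. In both cases the peak-to-mean ratio is at most $\kappa$.

Let $n$ be a multiple of $\kappa$. There are $n$ sellers, each with a *private* buyer adjacent only to her. There are also $n/\kappa$ *hub* buyers adjacent to all sellers. This is a disk network by Lemma 3.

Let $Z$ be the total demand of the large hub buyers, and let $N$ be the number of large sellers. Then $\mathbb EZ=n$. As $n\to\infty$, we have $Z/n\to1$ and $N/n\to1/\kappa$ in probability.

**Optimal volume.** Each seller can sell one unit to her private buyer. The large sellers can offer their other $(\kappa-1)N$ units to the hub. Thus $V^*\ge n+\min\{Z,(\kappa-1)N\}$, and
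$$\mathbb EV^*\ge(2-1/\kappa-o(1))\,n.$$

**Greedy volume.** The event $Z\ge n-N$ has probability $1-o(1)$. On this event, all small sellers are sold out once the large buyers have taken their turns. To see this, suppose a small seller still has her unit. Small sellers precede large ones, so every large hub buyer must have been served in full by small sellers. This requires $Z\le n-N-1$, a contradiction.

Large buyers precede small ones. On this event, therefore, a small private buyer buys nothing from a small seller. Such pairs contribute $o(n)$ to $\mathbb EV$. The other contributions are as follows.

- A private pair with exactly one large user occurs with probability at most $2/\kappa$ and trades at most one unit.
- A private pair with two large users occurs with probability $1/\kappa^2$ and trades at most $\kappa$ units.
- The hub has expected total demand at most $n+n/\kappa$.

Hence $\mathbb EV\le(1+4/\kappa+o(1))\,n$. By Lemma 2(b), the average efficiency is at most
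$$\frac{H+1}{H-1}\Big(\frac{\kappa+4}{2\kappa-1}+o(1)\Big).$$
For $\kappa\ge2$ we have $\frac{\kappa+4}{2\kappa-1}=\frac12+\frac9{4\kappa-2}\le\frac12+\frac3\kappa$. Taking $n$ and $H$ large completes the proof. ∎

## C PROOF OF PROPOSITION 2

### C.1 An Upper Bound on the Optimal Volume

We work in the setting of Lemma 2(a), so the graph is fixed and no edge is discarded. Let $\tau_j$ be the tag of seller $j$. Define her *rank* by
$$y_j=\Pr(c<c_j)+\tau_j\Pr(c=c_j),$$
where the probabilities are over an independent cost $c$. The ranks are uniform on $[0,1]$ and almost surely induce the sellers' order. The pairs $(y_j,\beta_j)$ are i.i.d.

Let the sellers take turns, and let $q_j$ be the amount that $j$ sells. Let $r_j(z)$ be the total unmet demand of her neighbors after all sellers of rank below $z$ have traded. Let $a_j(z)$ be the same quantity in the market without $j$. The function $a_j$ is nonincreasing and is independent of $(y_j,\beta_j)$. By Lemma 1,
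$$q_j=\min\{\beta_j,a_j(y_j)\},\qquad r_j(z)\le a_j(z).\tag{3}$$

For every $z\in[0,1]$, we claim that
$$V^*\le\sum_jq_j\mathbf 1\{y_j<z\}+\sum_j\min\{\beta_j,r_j(z)\}.\tag{4}$$
Start from an allocation of maximum volume. At each buyer, delete just enough units that her total is at most her unmet greedy demand at time $z$. This deletes no more than she has bought greedily by then, so the first sum bounds the number of deleted units. In what remains, seller $j$ sells at most $\min\{\beta_j,r_j(z)\}$. This proves (4).

### C.2 Combining Two Bounds

By symmetry and Lemma 2(a), we may assume $\beta\le K:=\kappa m$, where $m=\mathbb E\beta$, and prove the bound for volumes. Note that $\kappa\ge1$.

We have $\mathbb E[\beta\,\mathbf 1\{\beta\ge m/2\}]\ge m/2$. Since the rank $y$ has no atoms, we can choose $z$ such that
$$\mathbb E[\beta\,\mathbf 1\{\beta\ge m/2,\ y<z\}]=\mathbb E[\beta\,\mathbf 1\{\beta\ge m/2,\ y\ge z\}]\ge m/4.\tag{5}$$
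Define
$$g_j=q_j-\min\{\beta_j,r_j(1)\},\qquad h_j=2q_j-q_j\mathbf 1\{y_j<z\}-\min\{\beta_j,a_j(z)\}.$$
By (3) and (4), both $\sum_jg_j$ and $\sum_jh_j$ are at most $2V-V^*$. By (3), $g_j\ge0$, and so $V\ge V^*/2$. If $q_j<\beta_j$, then $j$ has satisfied all her neighbors, and $g_j=q_j$.

Fix $j$ and condition on all other users. Drop the index $j$ and put $D=a(1)$. We show that
$$\mathbb E[h+8\kappa g]\ge\tfrac14\mathbb Eq.\tag{6}$$

*Case 1: $D\ge m/4$.* If $q<\beta$, then $g=q=a(y)\ge m/4$, while $\beta-q\le\kappa m$. Thus $\beta-q\le4\kappa g$ always holds. Also
$$h\ge2q-\beta\,\mathbf 1\{y<z\}-\beta=\beta\,\mathbf 1\{y\ge z\}-2(\beta-q).$$
By (5), $\mathbb E[h+8\kappa g]\ge m/4\ge\mathbb Eq/4$.

*Case 2: $D<m/4$.* Put $A=\min\{a(z),K\}$, so that $h\ge q-A$.

Whenever $\beta\ge m/2$, we have $g\ge q/2$. This is clear if $q<\beta$, and otherwise $g\ge\beta-D\ge\beta/2$. Whenever $y<z$, we have $q\ge\min\{\beta,A\}\ge\beta A/K$. Hence (5) gives
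$$\mathbb Eg\ge\frac A{2K}\cdot\frac m4=\frac A{8\kappa},$$
and $\mathbb E[h+8\kappa g]\ge\mathbb Eq$.

This proves (6). Removing the conditioning and summing over sellers gives
$$(1+8\kappa)\,\mathbb E[2V-V^*]\ge\tfrac14\mathbb EV\ge\tfrac18\mathbb EV^*.$$
Since $1+8\kappa\le9\kappa$, we obtain $\mathbb EV\ge(\frac12+\frac1{144\kappa})\mathbb EV^*$. ∎

## D PROOF OF PROPOSITION 3

### D.1 The Guarantee

By symmetry, assume that $\beta$ and $c$ are independent. This remains true after conditioning on $c<t$. In the notation of Appendix C.1, $\beta_j$, $y_j$ and $a_j$ are then mutually independent. By (3),
$$F(z):=\mathbb E\sum_jq_j\mathbf 1\{y_j<z\}=\int_0^z\sum_j\mathbb E\min\{\beta_j,a_j(y)\}\,dy.$$
Now (3) and (4) give $F(z)+F'(z)\ge\mathbb EV^*$ almost everywhere. Multiplying by $e^z$ and integrating yields $\mathbb EV=F(1)\ge(1-1/e)\mathbb EV^*$. Lemma 2(a) gives the guarantee.

### D.2 The Tight Example

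Fix an integer $k\ge2$. Let $b$ be a large integer, and put $n_\ell=b^{3\ell+1}$ for $1\le\ell\le k$. All $o(1)$ terms refer to $b\to\infty$ with $k$ fixed.

**Types.** Every seller has type $(1,0)$. A buyer has *class* $\ell\in\{1,\dots,k\}$ with probability $p_\ell$ proportional to $b^{-2\ell}$, and her type is then $(b^{3\ell},H+\ell)$. Thus
$$p_\ell\le b^{2-2\ell},\qquad p_\ell=(1-o(1))\,b^{2-2\ell}.$$

**Network.** A level-1 block is a list of $n_1$ sellers of level 1. A level-$\ell$ block concatenates $b^3$ disjoint blocks of level $\ell-1$ and $n_\ell$ new sellers of level $\ell$. It therefore contains $n_\ell$ sellers of each level $1,\dots,\ell$.

The sellers form one block of level $k$, which contains $n_k/n_\ell$ blocks of level $\ell$. Each level-$\ell$ block receives its own $b^{2\ell-1}$ buyers, adjacent to exactly the sellers in that block. This is a disk network by Lemma 3.

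Call a buyer *regular* if her class equals the level of her block. In a level-$\ell$ block $Q$, the number of its own regular buyers is binomial, with mean $(1-o(1))b$ and at most $b$. Their total demand $R_Q$ thus satisfies $\mathbb ER_Q\le n_\ell$, and $R_Q/n_\ell\to1$ in probability.

**Optimal volume.** Let the regular buyers of each level-$\ell$ block buy from its level-$\ell$ sellers. These seller sets are disjoint, so
$$\mathbb EV^*\ge(1-o(1))\,kn_k.$$

**Removing irregular buyers.** Cap each irregular buyer's demand at the number of sellers in her block. This does not change the greedy allocation. Consider the buyers of a level-$\ell$ block.

- For $h<\ell$, the expected demand of class $h$ is at most $b^{2\ell-1}b^{2-2h}b^{3h}\le n_\ell/b$.
- For $h>\ell$, the expected number of buyers of class $h$ is at most $1/b$, and each has capped demand at most $\ell n_\ell$.

Summing over classes and blocks, the expected capped irregular demand is at most $k^3n_k/b$. By Lemma 1(b), deleting all irregular buyers lowers $\mathbb EV$ by at most this amount, which is $o(n_k)$.

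**Greedy volume.** After the deletion, the buyers of levels at least $\ell$ form a prefix. Each of them is adjacent to all or none of a given level-$\ell$ block $Q$. The sellers' order is uniformly random, so the distribution of this prefix's trades is invariant under permutations of $Q$.

Each of the $\ell n_\ell$ sellers in $Q$ therefore sells to one of $Q$'s own buyers with probability at most $\mathbb ER_Q/(\ell n_\ell)\le1/\ell$. A seller of level $h$ lies in exactly one block of each level $h,\dots,k$. It follows that
$$\limsup_{b\to\infty}\frac{\mathbb EV}{\mathbb EV^*}\le\frac1k\sum_{h=1}^k\min\Big\{1,\sum_{\ell=h}^k\frac1\ell\Big\}.$$
As $k\to\infty$, the right side tends to $\int_0^1\min\{1,\ln(1/x)\}\,dx=1-1/e$. Choose $k$, then $b$, then $H$ large, and apply Lemma 2(b). ∎

## E PROOF OF PROPOSITION 4

The second statement follows from the first by Lemma 2(a), after conditioning on all quantities. For the first, assume $V^*>0$ and fix an allocation $f^*$ of maximum volume. Lower the quantities so that
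$$\alpha_i=\sum_jf^*_{ij},\qquad\beta_j=\sum_if^*_{ij}.$$
This preserves $V^*$. By Lemma 1(b), it does not increase $V$ for any pair of orders. It therefore suffices to treat the lowered quantities.

### E.1 Crediting Greedy Trades to Optimal Trades

Fix a buyer $i$ and a nonnegative stock vector $s$. All sums in this definition are over $\mathcal S(i)$. Define her shortage and excess by
$$u=\sum_j(f^*_{ij}-s_j)^+,\qquad w=\sum_j(s_j-f^*_{ij})^+.$$
Define her *credit* on edge $(i,j)$ by
$$\phi_{ij}(s)=f^*_{ij}-(f^*_{ij}-s_j)^+\,(1-w/u)^+,$$
with $\phi_{ij}(s)=f^*_{ij}$ if $u=0$. In words, excess stock covers the shortages proportionally. The credits have four properties.

- **(C1)** $\phi_{ij}(0)=0$, and $\phi_{ij}$ is nondecreasing in every coordinate of $s$.
- **(C2)** $\sum_j\phi_{ij}(s)=\min\{\alpha_i,\sum_js_j\}$, which is the amount $i$ buys when she meets $s$.
- **(C3)** $\phi_{ij}(s)\ge\min\{f^*_{ij},s_j\}$.
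- **(C4)** $\phi_{ij}(s)\ge f^*_{ij}-\min\{f^*_{ij},R\}$, where $R=(\alpha_i-\sum_js_j)^+$ is her unmet demand.

For (C1), increasing $s$ cannot decrease $w$, and cannot increase $u$ or any term $(f^*_{ij}-s_j)^+$. For the other three, observe that $u-w=\alpha_i-\sum_js_j$. The numbers $f^*_{ij}-\phi_{ij}(s)$ lie in $[0,(f^*_{ij}-s_j)^+]$ and sum to $(u-w)^+=R$. This gives (C2)–(C4).

Sellers' credits are defined symmetrically, from the unmet demands they meet on their turns.

### E.2 A Feasible Solution of the Linear Program

Generate the two orders by independent uniform ranks in $[0,1)$, and divide this interval into $n$ equal bins.

Let $C^B_{ij}(l)$ be the credit of buyer $i$ on $(i,j)$ in the market with all buyers and only the sellers in bins $1,\dots,l$. Absent sellers have zero stock. Symmetrically, let $C^S_{ij}(l)$ be the credit of seller $j$ on $(i,j)$ in the market with all sellers and only the buyers in bins $1,\dots,l$. Both are zero for $l=0$. Lemma 1(b) and (C1) give the following property.

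> **(M)** Given the order on a user's own side, her credits depend only on the ordered list of users present on the other side. They do not decrease when users are inserted into that list.

Define
$$Y^B(l,r,p)=\frac1{nV^*}\sum_{(i,j)}\mathbb E\big[C^B_{ij}(l)\mid i\text{ in bin }r,\ j\text{ in bin }p\big],$$
$$Y^S(l,r,p)=\frac1{nV^*}\sum_{(i,j)}\mathbb E\big[C^S_{ij}(l)\mid j\text{ in bin }r,\ i\text{ in bin }p\big].$$
Put $Y=(Y^B+Y^S)/2$ and $X(l,r,p)=Y(l,r,p)-Y(l-1,r,p)$. By (M), $X\ge0$.

**Constraints (2b)–(2d).** We check these for each edge's term in $Y^B$. The argument for $Y^S$ is symmetric.

For (2b), add $1/n$ modulo 1 to every seller's rank. This preserves the distribution and moves $j$ from bin $p$ to bin $p+1$. The new list in bins $1,\dots,l+1$ consists of the old last bin, followed by the old list in bins $1,\dots,l$. So (M) applies.

For (2c), seller $j$ is absent when $p>l$, so her rank is irrelevant.

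For (2d), move $j$ from bin $l+1$ to bin $p\le l$, and then admit the sellers of bin $l+1$. Both steps only insert sellers, so (M) applies.

**Constraint (2a).** Fix an edge $(i,j)$ and the ranks of all users except $i$, with $j$ in bin $l$. Consider two possible ranks for $i$: $\xi$ in bin $r$ and $\xi'$ in bin $p$.

When $i$ has rank $\xi$, let $P$ be the list of buyers preceding her, and let $\sigma$ be the stock of $j$ at her turn. By Lemma 1(a), removing the sellers beyond bin $l$ does not change $\sigma$. By (C3),
$$C^B_{ij}(l)\ge\min\{f^*_{ij},\sigma\}\qquad\text{when $i$ has rank }\xi.$$

In the market with all sellers and only the buyers in $P$, seller $j$ ends with $\sigma$ unsold units. By the sellers' version of (C4), her credit on $(i,j)$ there is at least $f^*_{ij}-\min\{f^*_{ij},\sigma\}$. When $i$ has rank $\xi'$, the list of buyers in bins $1,\dots,r$ is obtained from $P$ by insertions. By (M),
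$$C^S_{ij}(r)\ge f^*_{ij}-\min\{f^*_{ij},\sigma\}\qquad\text{when $i$ has rank }\xi'.$$

Add the two inequalities, average over $\xi$, $\xi'$ and the other ranks, and sum over edges. This gives
$$Y^B(l,r,l)+Y^S(r,l,p)\ge1/n.$$
The same holds with $B$ and $S$ exchanged. Averaging the two inequalities gives (2a).

**Constraint (2e) and the objective.** Let $\Phi(r,l)$ be the expected greedy volume between buyers in bin $r$ and sellers in bin $l$. By (C2) and Lemma 1(a), $\sum_j(C^B_{ij}(l)-C^B_{ij}(l-1))$ is the amount that $i$ buys from bin $l$ in the full market. The symmetric statement holds for sellers. Therefore
$$\sum_pX(l,r,p)=\frac n{2V^*}\big(\Phi(r,l)+\Phi(l,r)\big).$$
This expression is symmetric in $l$ and $r$, which proves (2e). Summing over $l$ and $r$ shows that the objective value is $\mathbb EV/V^*$.

Thus $\mathbb EV/V^*$ is at least the optimal value of polyLP$'(n)$ for every $n$. By [9], it is at least 0.696. ∎

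## F PROOF OF PROPOSITION 5

With unit quantities and independent uniformly random orders, (1) is exactly RANKING under random arrivals. Lemma 2(a) gives average efficiency at least $\rho$. Conversely, if all values are 1 and all costs are 0, the average efficiency on any graph is the ratio of RANKING on that graph. The infimum is therefore $\rho$.

For disk networks, use these same prices on the following graph, which is of the kind used against RANKING in [7]. It has a complete bipartite *core* with $n$ users per side. Each core user also has one private partner on the other side, so $V^*=2n$.

To realize it in the plane, place the core users at distinct points of a circle of radius $L/2$. Put the sellers within $30^\circ$ of one direction and the buyers within $30^\circ$ of the opposite direction. Place each private partner at radius $3L/2$, in the direction of her core user. She reaches only that point of the circle and reaches no private user of the other side.

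Every core user trades. If $C$ trades take place inside the core, then $V=2n-C$.

Generate the orders by independent uniform ranks. Represent each core user by the point (buyer's rank, seller's rank) of her private pair. Say that a core buyer at $(x,y)$ *conflicts* with a core seller at $(x',y')$ if $x<x'$ and $y'<y$. Two conflicting users cannot both trade privately. Otherwise, the core seller would still be available at the core buyer's turn and would precede that buyer's private seller.

Divide the unit square into a $k\times k$ grid. Pair the core buyers in cell $(a,b)$ with the core sellers in cell $(a+1,b-1)$, as far as their numbers allow. By the law of large numbers, this gives $(1-1/k)^2n-o(n)$ disjoint conflicting pairs in expectation. Each pair contains one of the $2C$ users who trade inside the core. Hence
$$\frac{\mathbb EV}{V^*}\le1-\frac{(1-1/k)^2}4+o(1).$$
Letting $n\to\infty$ and then $k\to\infty$ gives $3/4$. ∎
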